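# Analytically Learning Activation Models That Preserve Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the probability of a rare behaviour of a network be computed much faster than the behaviour can be sampled? We show that it can, for networks with worst-case weights of bounded Frobenius norm, Gaussian noise on every neuron, and signals of bounded range. A deterministic algorithm fits a Gaussian mixture to each layer in turn, using a closed-form loss. The final mixture is correct to relative error $\varepsilon$ on every event of probability at least $p$. The running time is $\exp(O(\log^{2/3}(1/p)))$ times a polynomial in the width, the depth and $1/\varepsilon$. The exponent $2/3$ is optimal under the Gap Exponential Time Hypothesis, even for randomized algorithms that are told the event in advance.

## 1 Introduction

An activation model is a tractable description of the distribution of activations in one layer of a network. If the model of each layer can be computed from the model of the layer before it, we obtain a description of the output without drawing any inputs. The main reason to want this is low probability estimation, since an event of probability $p$ takes about $1/p$ samples to observe.

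Christiano, Matolcsi and Robinson [4] proposed variational auto-encoders (VAEs) for this purpose. They showed that the VAE loss can be computed analytically when the activations are a sum of independent features with Gaussian noise and the layer has one direction of non-linearity. They also listed five obstacles. Independence is too restrictive, full layers are out of reach, and the variational bound has a gap. Cross-entropy guarantees do not compose across layers, and, most importantly, they say little about rare events. So the question behind their work remained open: can an activation model learned layer by layer provably get rare events right, in much less time than sampling takes?

We give a positive answer for networks that add Gaussian noise at each layer and whose signals have bounded range. The range condition is automatic at fixed depth when the Frobenius norms are bounded. No randomness is assumed of the weights. Our running times are polynomial in the width and the depth, and depend on $p$ as follows. The lower bounds assume the Gap Exponential Time Hypothesis (Gap-ETH).

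| Layers | Dependence on $p$ |
|---|---|
| Weight matrices of rank $r$ | $(\log (1/p))^{O(r)}$ |
| Layers of [4] with a contracting linear part | $\exp(O((\log\log (1/p))^2))$ |
| Bounded Schatten $q$-norm, $0<q\le 2$ | $\exp(\Theta(\log^{q/(q+1)}(1/p)))$ |
| Bounded operator norm only | at least $p^{-\Omega(1)}$ |

The case $q=2$ is the Frobenius norm. Our models are Gaussian mixtures, and the reason is that a full layer maps each component to a sum of independent features, with one feature per neuron. We add these features one at a time and refit a small mixture after each addition. The refitting uses a local loss which, by hypercontractivity, bounds the relative error on all events at once. This loss only has to be driven down to $p^{o(1)}$ to control events of probability $p$, which is the source of the saving.

The closest work is that of Wu et al. [20], who prove that cumulant propagation can beat sampling at estimating expected outputs. Their theorems concern random weights, fixed depth, polynomial activations and additive error, while their results on rare events are empirical. Other rare event estimators for networks have been evaluated experimentally [17, 19], or analysed through variance criteria that depend on a good choice of reaction coordinate [12]. Ours appears to be the first $p^{-o(1)}$ guarantee for worst-case networks of unbounded width and rank.

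Several of our ingredients are known. Propagating and reducing a mixture appears in Gaussian sum filters [2], cubature with local recombination [11], sequential kernel herding [10], and, with Wasserstein bounds for networks, in [1]. Ma, Wu and Yang [13] obtain optimal one-dimensional approximations by fitting mixtures locally. Keeping weighted representatives in every cell is the idea of weighted ensemble sampling [8]. Exponents of the form $q/(q+1)$ arise from a related trade-off in mean-field bounds for Ising models [7, 9].

## 2 Method

We first define the networks and the guarantee that we want. We then introduce a notion of approximation that composes across layers, and a loss that certifies it.

### 2.1 Problem scenario

Consider a network with $L$ layers, each of width at most $n$, given by

$$x_{i+1}=f_i(x_i)+\xi_{i+1},\qquad f_i(x)=A_ix+W_i\psi_i(x)+b_i,\qquad 0\le i<L. \tag{1}$$

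Here $\psi_i$ applies a 1-Lipschitz function, such as ReLU, to each coordinate. The $\xi_i$ are independent standard Gaussian vectors, so the noise sets the unit of measurement. The input $x_0$ has independent coordinates, each either standard Gaussian or supported on at most $n$ points of $[-1,1]$. Taking $W_0=0$ makes $x_1$ a sum of independent features with Gaussian noise, as in [4]. Taking $A_i=0$ gives an ordinary MLP layer.

We call $[A_i\ W_i]$ the *weight matrix* of layer $i$, and write

$$G_i=A_iA_i^T+W_iW_i^T.$$

Let $P_i$ be the law of $x_i$ and let $\gamma=\mathcal N(0,I)$. We write $|\cdot|$ for the Euclidean norm of a vector or the total mass of a measure, and $\|\cdot\|$ for the operator norm. If $\nu$ is a finitely supported measure, then $\nu*\gamma$ is a Gaussian mixture with one component for each atom of $\nu$. Our task is the following.

> Given the network and $\varepsilon,p\in(0,\frac12]$, compute a Gaussian mixture $Q$ with $|Q|\le1$ such that for every Borel set $E$,
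> $$Q(E)\le e^{\varepsilon}P_L(E)+p\quad\text{and}\quad P_L(E)\le e^{\varepsilon}Q(E)+p. \tag{2}$$

Using $\varepsilon p$ in place of $p$ gives relative error $O(\varepsilon)$ on every event of probability at least $p$. For a half-space $E$, the value $Q(E)$ is an explicit sum of Gaussian tail probabilities.

Running time counts real arithmetic operations, comparisons, and evaluations of elementary functions, the Gaussian distribution function and the activation functions.

### 2.2 An approximation that composes

The following definition adapts the one used in differential privacy [6] to measures that may have lost some mass.

**Definition 2.1.** A measure $Q$ is a *$(\delta,\tau)$-model* of a measure $P$ if $|Q|\le|P|\le 1$ and, for every Borel set $E$,

$$Q(E)\le e^\delta\big(P(E)+\tau\big),\qquad P(E)\le e^\delta\big(Q(E)+\tau+|P|-|Q|\big).$$

**Lemma 2.2.**

1. A $(\delta',\tau')$-model of a $(\delta,\tau)$-model of $P$ is a $(\delta+\delta',\tau+\tau')$-model of $P$.
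2. The relation is preserved when the same Markov kernel is applied to both measures.
3. If each $Q_k$ is a $(\delta,\tau)$-model of $P_k$, and the weights $\pi_k\ge0$ sum to at most 1, then $\sum\pi_kQ_k$ is a $(\delta,\tau)$-model of $\sum\pi_kP_k$.
4. Any measure $Q\le P$ is a $(0,0)$-model of $P$.

*Proof.* For the first part, substitute one inequality into the other and note that the lost masses add. For the second, a Markov kernel preserves mass and replaces an indicator by a function $0\le h\le1$, and $\int h\,dQ=\int_0^1Q(h>t)\,dt$. The last two parts are immediate. □

### 2.3 The tail loss

From now on $\ell\ge2$, $\lambda\ge1$ and $0<\delta\le1$ are parameters. We aim to be accurate on events of probability down to $e^{-\ell}$.

**Fact 2.3** (Shifts)**.** If $|s-s'|\le\rho$, then for every $E$,

$$\mathcal N(s,I)(E)\le e^{\rho\sqrt{2\ell}+\rho^2/2}\,\mathcal N(s',I)(E)+e^{-\ell}.$$

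*Proof.* Under $\mathcal N(s,I)$, the log-likelihood ratio is Gaussian with mean $|s-s'|^2/2$ and variance $|s-s'|^2$. It exceeds $\rho\sqrt{2\ell}+\rho^2/2$ with probability at most $e^{-\ell}$. □

**Definition 2.4.** For probability measures $\mu,\nu$ on a ball with centre $c$, the *tail loss* is

$$\mathcal L(\mu,\nu)=\iint e^{\lambda\langle s-c,\,s'-c\rangle}\,d(\mu-\nu)(s)\,d(\mu-\nu)(s').$$

For finitely supported measures this is a finite sum that involves only inner products. When $\lambda=1$ it is the standard second-moment formula for comparing Gaussian mixtures. Larger values of $\lambda$ give control further into the tail.

**Lemma 2.5.** Suppose that the ball has radius $\rho$ and that

$$\sqrt{\mathcal L(\mu,\nu)}\le\frac\delta4\exp\Big(-\rho\sqrt{2\ell}-\frac{\rho^2}2-\frac\ell\lambda\Big). \tag{3}$$

Then $\nu*\gamma$ is a $(\delta,e^{-\ell})$-model of $\mu*\gamma$.

*Proof.* Translate so that $c=0$. Let $e_s(x)=\exp(\langle s,x\rangle-|s|^2/2)$ be the density of $\mathcal N(s,I)$ with respect to $\gamma$. In $L^2(\gamma)$ we have $\langle e_s,e_{s'}\rangle=e^{\langle s,s'\rangle}$. Hence the function $g=\int e_{\sqrt\lambda s}\,d(\mu-\nu)(s)$ has $\|g\|_2^2=\mathcal L(\mu,\nu)$.

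Define $Ug(x)=\mathbb E\,g(\lambda^{-1/2}x+\sqrt{1-1/\lambda}\,\xi)$ with $\xi\sim\gamma$. Nelson's hypercontractive inequality [15] states that $\|Ug\|_{1+\lambda}\le\|g\|_2$, where the norms are taken with respect to $\gamma$. Since $Ue_{\sqrt\lambda s}=e_s$, the function $Ug$ is the density of $\mu*\gamma-\nu*\gamma$. Hölder's inequality gives

$$|(\mu*\gamma)(E)-(\nu*\gamma)(E)|\le\sqrt{\mathcal L(\mu,\nu)}\;\gamma(E)^{\lambda/(1+\lambda)}. \tag{4}$$

Let $u=(\mu*\gamma)(E)$. By symmetry it is enough to prove that $u\le e^\delta((\nu*\gamma)(E)+e^{-\ell})$, and we may assume $u\ge e^{-\ell}$. Put $K=e^{\rho\sqrt{2\ell}+\rho^2/2}$. Averaging Fact 2.3 over $\mu$ gives $\gamma(E)\le Ku+e^{-\ell}\le2Ku$. So the right side of (4) is at most

$$\sqrt{\mathcal L(\mu,\nu)}\cdot2Ke^{\ell/\lambda}u\le\delta u/2.$$

Therefore $(\nu*\gamma)(E)\ge(1-\delta/2)u\ge e^{-\delta}u$. □

The loss can be made small by the usual greedy procedure, a form of kernel herding [3].

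**Lemma 2.6.** Let $\mu$ be a finitely supported probability measure on a ball of radius $\rho$. In time polynomial in $N$ and the size of $\mu$, we can choose $N$ atoms of $\mu$, possibly with repetition, whose empirical measure $\nu$ has $\mathcal L(\mu,\nu)\le e^{\lambda\rho^2}/N$.

*Proof.* Take $c=0$ and let $\phi(s)=e_{\sqrt\lambda s}-\int e_{\sqrt\lambda s'}\,d\mu(s')$. Under $\mu$, this element of $L^2(\gamma)$ has mean zero and mean squared norm at most $e^{\lambda\rho^2}$. So for every $h\in L^2(\gamma)$, some atom $s$ satisfies $\|h+\phi(s)\|_2^2\le\|h\|_2^2+e^{\lambda\rho^2}$.

Choose $s_1,\dots,s_N$ in turn, each minimizing the norm of the running sum of the $\phi(s_t)$. These norms are computed from the numbers $e^{\lambda\langle s,s'\rangle}$. Then $\mathcal L(\mu,\nu)=N^{-2}\|\sum_t\phi(s_t)\|_2^2\le e^{\lambda\rho^2}/N$. □

### 2.4 Relation to variational auto-encoders

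After normalization, a mixture $\sum_k\pi_k\mathcal N(m_k,I)$ is a VAE with a one-hot latent variable and, as in [4], a linear decoder with isotropic Gaussian noise. Its posterior is the softmax of the affine functions $\langle m_k,x\rangle-|m_k|^2/2+\log\pi_k$. With this encoder the evidence lower bound is an equality, so there is no variational gap. Independence of features is now a consequence of the model: given the latent variable, the neurons of a layer are exactly independent.

### 2.5 Assuming bounded norms and range

We assume that we are given numbers $T,F\ge1$ with the following properties.

1. *Norms.* For every $i$, we have $\|G_i\|\le T^2$ and $\operatorname{tr}G_i\le F$. Here $\operatorname{tr}G_i$ is the squared Frobenius norm of the weight matrix.
2. *Range.* For every $i$ there is a point $c_i$, which need not be known, with
$$\mathbb E\exp\big(|f_i(x_i)-c_i|^2/T^2\big)\le e^{F}.$$

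The second assumption plays the role of the bounded support assumption in [4]. It does not require the layers to be contractions. To see when it is automatic, we need a bound on the contribution of one neuron. Dropping the layer index, let $A_{(j)},W_{(j)}$ be the $j$th columns of $A,W$, and let $G_{(j)}=A_{(j)}A_{(j)}^T+W_{(j)}W_{(j)}^T$. Thus $G=\sum_jG_{(j)}$.

**Fact 2.7.** Let $\eta$ be a real random variable with $\mathbb E\cosh(t\eta)\le e^{t^2/2}$ for all $t$, let $m\in\mathbb R$, and let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz. Let $X$ be the vector $A_{(j)}\eta+W_{(j)}\psi(m+\eta)$ minus its mean. Then for every $\theta$,

$$\mathbb Ee^{\langle\theta,X\rangle}\le e^{4\theta^TG_{(j)}\theta},\qquad\mathbb E|X|^2\le2\operatorname{tr}G_{(j)}.$$

The hypothesis holds if $|\eta|\le1$, or if $|\eta|\le|\xi|$ for a standard Gaussian $\xi$.

*Proof.* Let $Y=A_{(j)}\eta+W_{(j)}(\psi(m+\eta)-\psi(m))$ and $Z=\langle\theta,Y\rangle$. Then $|Z|\le v|\eta|$, where $v^2=2\theta^TG_{(j)}\theta$. If $Z'$ is an independent copy of $Z$, convexity gives

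$$\mathbb Ee^{Z-\mathbb EZ}\le\mathbb E\cosh(Z-Z')\le\mathbb E\cosh(2Z)\le e^{2v^2}.$$

The hypothesis implies $\mathbb E\eta^2\le1$, so $\mathbb E|X|^2\le\mathbb E|Y|^2\le2\operatorname{tr}G_{(j)}$. □

**Lemma 2.8.** Suppose that every $f_i$ is $\Lambda$-Lipschitz, and that $\|G_i\|\le g$ and $\operatorname{tr}G_i\le F$ with $g,F\ge1$. Then both assumptions hold with $T=6\sqrt g\sum_{j=0}^{L-1}\Lambda^j$.

*Proof.* Choose the $c_i$ in turn so that $Z_0=f_0(x_0)-c_0$ and $Z_i=f_i(c_{i-1}+\xi_i)-c_i$ have mean zero. By induction, $|f_i(x_i)-c_i|\le\sum_{j\le i}\Lambda^{i-j}|Z_j|$.

Fact 2.7 and independence give $\mathbb Ee^{\langle\theta,Z_j\rangle}\le e^{4\theta^TG_j\theta}$. Averaging over $\theta\sim\mathcal N(0,I/(16g))$, we get

$$\mathbb E e^{|Z_j|^2/(32g)}\le\det\big(I-G_j/(2g)\big)^{-1/2}\le e^F.$$

The range assumption follows from the convexity of $t\mapsto e^{t^2}$. □

One can always take $\Lambda=\sqrt{2g}$. So at fixed depth a bound on the Frobenius norms is the only assumption we need, and the same is true at any depth if $\Lambda$ is a constant below 1.

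## 3 Analytic Computation

Our main result says that the cost of modelling all rare events is controlled by the singular values of the weights.

**Theorem 3.1.** Under the assumptions of Section 2.5, for every $\lambda\ge1$, a deterministic algorithm computes a Gaussian mixture satisfying (2) in time

$$\operatorname{poly}\Big(n,L,T,F,\frac1\varepsilon,\log\frac1p\Big)\cdot\exp\Big(O\Big(D+\frac{F+\log(nL/p)}{\lambda}\Big)\Big),$$

where $D=\max_i\log\det(I+\lambda^2T^2G_i)$. The implied constants are absolute.

**Corollary 3.2.** The running time can be made $\operatorname{poly}(n,L,1/\varepsilon)$ times

$$\exp\Big(O\big(T^2F+(T^2F)^{1/3}\log^{2/3}(1/p)\big)\Big).$$

Suppose now that $T$ and $F$ are bounded. If the singular values $\sigma_j$ of each weight matrix satisfy $\sum_j\sigma_j^q=O(1)$ for a fixed $0<q\le2$, this factor can be replaced by $\exp(O(\log^{q/(q+1)}(1/p)))$. If each weight matrix has rank at most a fixed $r$, it can be replaced by $(\log(2/p))^{O(r)}$.

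*Proof.* Let $\ell_0=\log(2nL/p)$. For the first bound, use $D\le\lambda^2T^2F$ and take $\lambda=\max\{1,(\ell_0/(T^2F))^{1/3}\}$. The contribution of $n$ and $L$ is polynomial because $(T^2F)^{1/3}\log^{2/3}(2nL)\le T^2F+\log(2nL)$.

For the second, $\log(1+u)\le\frac2qu^{q/2}$ gives $D=O(\lambda^q)$, and we take $\lambda=\ell_0^{1/(q+1)}$. For the third, $D\le r\log(1+\lambda^2T^4)$, and we take $\lambda=\ell_0$. □

**Remark 3.3.** The algorithm certifies its own accuracy. The range assumption is used only to show that little mass is discarded. Without it the time bound still holds, and so does (2) once the computable quantity $e^\varepsilon(1-|Q|)$ is added to the right side of the second inequality.

The proof rests on two lemmas. The first compresses a mixture, and the second passes one component through one layer. For a positive semidefinite matrix $G$, write

$$|s|_G^2=s^T(G+\lambda^{-2}I)^{-1}s,\qquad D(G)=\log\det(I+\lambda^2G).$$

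We will use the elementary inequalities $|Zu|_{ZZ^T}\le|u|$ and $|s|^2\le(\|G\|+1)|s|_G^2$.

**Lemma 3.4** (Compression)**.** Fix a constant $C$. Let $\mu$ be a finitely supported measure with $|\mu|\le1$, whose atoms lie in a translate of $\{s:|s|_G\le C\sqrt\ell\}$. We can compute a measure $\nu$ with $|\nu|=|\mu|$, supported on at most

$$\delta^{-2}\exp\big(O(1+D(G)+\ell/\lambda)\big)$$

atoms of $\mu$, such that $\nu*\gamma$ is a $(\delta,e^{-\ell})$-model of $\mu*\gamma$. The time is polynomial in this bound and the size of $\mu$.

*Proof.* Put $r=C\sqrt\ell/\lambda$. Greedily choose a maximal set of atoms with pairwise distances greater than $4r$, and call them centres. Assigning each atom to a nearest centre divides $\mu$ into cells of radius $\rho=4r$.

We first count the cells. The ellipsoid has semi-axes $r\sqrt{1+u_j}$, where the $u_j$ are the eigenvalues of $\lambda^2G$. Centre it at the origin, and project onto the span of the $k$ axes with $u_j\ge1$. The discarded component of any point has length at most $\sqrt2r$, so the projected centres are more than $\sqrt{16r^2-8r^2}>2r$ apart. The balls of radius $r$ around them are disjoint and lie in twice the projected ellipsoid. Comparing volumes, the number of cells is at most

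$$2^k\prod_{u_j\ge1}\sqrt{1+u_j}\le e^{3D(G)/2}.$$

Now apply Lemma 2.6 to the normalized restriction of $\mu$ to each cell. The quantities $\rho\sqrt{2\ell}$, $\rho^2$ and $\lambda\rho^2$ are all $O(\ell/\lambda)$, so $N=\delta^{-2}e^{O(1+\ell/\lambda)}$ atoms are enough to achieve (3). Give each cell its original mass, and apply Lemmas 2.5 and 2.2. □

**Lemma 3.5** (One component)**.** Let $f(x)=Ax+W\psi(x)+b$ be a layer with $\|G\|\le T^2$. Let $x=m+\eta$, where $m$ is fixed and $\eta$ has independent coordinates of the kinds allowed for $x_0$. In time $\operatorname{poly}(n,T,\ell,1/\delta)\,e^{O(D(G)+\ell/\lambda)}$, we can compute a point $a(m)$ and a measure $\nu^m$, supported on finitely many values of $f$, with the following properties.

1. The measure $\nu^m*\gamma$ is an $((n+1)\delta,(n+2)e^{-\ell})$-model of $\operatorname{Law}(f(x))*\gamma$, and $|\nu^m|\ge1-e^{1+D(G)/2-\ell}$.
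2. Every atom $s$ of $\nu^m$ satisfies $|s-a(m)|_G^2\le32\ell$.
3. With probability at least $\frac12$, we have $|f(x)-a(m)|\le1+\sqrt{8\operatorname{tr}G}$.
4. For all $m,m'$, we have $a(m)-a(m')=[A\ W]u$ for some $u$ with $|u|\le\sqrt2|m-m'|$.

*Proof.* Adding zero columns if necessary, assume that $x$ has $n$ coordinates.

**Rounding.** Clip each Gaussian coordinate of $\eta$ at $\pm\sqrt{2(\ell+\log2n)}$, and round it towards zero to a multiple of $\delta/(4T\sqrt{n\ell})$. Call the resulting vector $\hat\eta$. The probability that any coordinate is clipped is at most $e^{-\ell}$. If none is clipped, then since $f$ is $\sqrt2T$-Lipschitz,

$$|f(m+\eta)-f(m+\hat\eta)|\le\delta/(2\sqrt\ell). \tag{5}$$

By Fact 2.3, $\operatorname{Law}(f(m+\hat\eta))*\gamma$ is therefore a $(\delta,2e^{-\ell})$-model of $\operatorname{Law}(f(x))*\gamma$.

Define $a(m)=\mathbb Ef(m+\hat\eta)$. Property 4 holds because $\psi$ is 1-Lipschitz. We can write

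$$f(m+\hat\eta)=a(m)+X_1+\dots+X_n,$$

where the features $X_j$ are independent, have polynomially many values each, and satisfy Fact 2.7. By Markov's inequality, $|\sum_j X_j|^2\le8\operatorname{tr}G$ with probability at least $\frac34$. Together with (5) and $e^{-\ell}\le\frac14$, this proves property 3.

**A potential.** We will convolve the features one at a time and compress after each step. We need the atoms to stay in one ellipsoid, although each compression moves mass around. To arrange this we use a pessimistic estimator in the sense of [18]. Let $\Gamma=16(G+\lambda^{-2}I)$ and define

$$V_k(s)=\mathbb E_{\theta\sim\mathcal N(0,\Gamma^{-1})}\exp\Big(\langle\theta,s\rangle+4\sum_{j>k}\theta^TG_{(j)}\theta\Big),\qquad0\le k\le n.$$

Since $\Gamma-8G\succeq16\lambda^{-2}I$, this Gaussian integral converges and has a closed form. It satisfies

$$V_k(s)\ge e^{|s|_G^2/32},\qquad\mathbb EV_k(s+X_k)\le V_{k-1}(s),\qquad V_0(0)=\sqrt{\frac{\det\Gamma}{\det(\Gamma-8G)}}\le e^{D(G)/2}. \tag{6}$$

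The first inequality comes from dropping the sum in the exponent, and the second from Fact 2.7.

**Convolving.** Let $\mu_0$ be the unit mass at the origin. To obtain $\mu_k$ from $\mu_{k-1}$:

- convolve with the law of $X_k$;
- discard the atoms with $V_k>e^\ell$, and let $d_k$ be their mass;
- group the other atoms by the value of $\lfloor n\log V_k\rfloor$;
- normalize each group, compress it by Lemma 3.4, and restore its mass.

By (6), the retained atoms satisfy $|s|_G^2\le32\ell$, so Lemma 3.4 applies. There are at most $n\ell+1$ groups, which gives the time bound. Let $\nu^m$ be the translate of $\mu_n$ by $a(m)$. Then property 2 holds. Compression only selects existing atoms, so the atoms of $\nu^m$ are values of $f$. Each of the $n$ steps costs $(\delta,e^{-\ell})$, and Lemma 2.2 gives the first claim of property 1.

It remains to bound the discarded mass. Let $v_k=\int V_k\,d\mu_k$. Within a group, $V_k$ varies by a factor of at most $e^{1/n}$, so compression increases its integral by at most this factor. Thus (6) gives

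$$e^{-1/n}v_k+e^\ell d_k\le v_{k-1}.$$

Multiplying by $e^{-(k-1)/n}$ and summing over $k$ gives $e^{\ell-1}\sum_kd_k\le v_0\le e^{D(G)/2}$. □

We can now prove the main theorem.

*Proof of Theorem 3.1.* Set

$$\ell=F+D+\log\frac{100nL^2}p,\qquad\delta=\frac\varepsilon{(n+2)L},\qquad R=6T\sqrt\ell.$$

We construct finitely supported measures $\nu_1,\dots,\nu_L$ such that:

- (a) $Q_i=\nu_i*\gamma$ is an $(i(n+2)\delta,\ i(n+3)e^{-\ell})$-model of $P_i$;
- (b) the support of $\nu_i$ has diameter at most $64T\sqrt\ell$;
- (c) $|\nu_i|\ge1-ip/(5L)$.

Note that property 2 of Lemma 3.5 implies $|s-a(m)|\le8T\sqrt\ell$. Applying that lemma to $f_0$ and $x_0$ gives a measure $\nu_1$ with all three properties.

**One layer.** Given $\nu_i$, apply Lemma 3.5 to $f_i$ and $\mathcal N(m,I)$ for every atom $m$. Choose an atom $m^*$ that maximizes

$$\nu_i\{m:|a(m)-a(m^*)|\le2R\}.$$

Discard the atoms with $|a(m)-a(m^*)|>4R$, and form $\mu=\sum_m\nu_i(m)\nu^m$ over those that remain.

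Let $s$ be an atom of $\nu^m$. By (b) and properties 2 and 4,

$$|s-a(m^*)|_{T^2G_i}\le\sqrt{32\ell}+\frac{\sqrt2\,|m-m^*|}T\le100\sqrt\ell.$$

So Lemma 3.4 applies to $\mu$ with the matrix $T^2G_i$. Let $\nu_{i+1}$ be the result. It has at most $\delta^{-2}e^{O(1+D+\ell/\lambda)}$ atoms, a bound that does not depend on $i$. This gives the running time.

**Properties (a) and (b).** Property (a) follows from Lemma 2.2, because the transition from $x_i$ to $x_{i+1}$ is a Markov kernel. All atoms of $\nu_{i+1}$ lie within $4R+8T\sqrt\ell=32T\sqrt\ell$ of $a(m^*)$, which proves (b).

**Property (c).** Call an atom $m$ of $\nu_i$ *good* if $|a(m)-c_i|\le R$, and *bad* otherwise. Let

$$S=\{x:|f_i(x)-c_i|>2T\sqrt\ell\}.$$

The range assumption gives $P_i(S)\le e^{F-4\ell}\le e^{-\ell}$. Since $1+\sqrt{8F}\le4T\sqrt\ell$, property 3 gives $\mathcal N(m,I)(S)\ge\frac12$ for every bad $m$. By (a), the bad atoms therefore have mass at most

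$$2Q_i(S)\le2e^{\varepsilon}(1+4nL)e^{-\ell}\le17nLe^{-\ell}.$$

Together with (c) for $\nu_i$, this shows that the good atoms have mass greater than $\frac12$.

Any two good atoms have values of $a$ within $2R$ of each other. So the set in the definition of $m^*$ has mass greater than $\frac12$, and must contain a good atom. Hence $|a(m^*)-c_i|\le3R$, and no good atom is discarded. The total mass lost in this layer is at most

$$17nLe^{-\ell}+e^{1+D/2-\ell}\le\frac p{5L},$$

which proves (c).

Finally, $Q_L$ is an $(\varepsilon,p/25)$-model of $P_L$ that has lost mass at most $p/5$. Since $e^\varepsilon(p/25+p/5)<p$, it satisfies (2). The range assumption was used only for (c), which proves Remark 3.3. □

### 3.1 One direction of non-linearity

The layers of [4] have a linear part that may have full rank and large Frobenius norm, so they need a separate argument. After absorbing scalars into $\psi_i$ and adding noise, these networks take the form

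$$x_1=Bz+\xi_1,\qquad x_{i+1}=A_ix_i+w_i\psi_i(\langle v_i,x_i\rangle)+\xi_{i+1}.$$

Here $v_i,w_i$ are unit vectors, $\psi_i:\mathbb R\to\mathbb R$, and $z$ is distributed like $x_0$.

**Theorem 3.6.** Fix $0<\alpha<1$, $T\ge1$ and $d\ge1$. Suppose that $\|B\|\le T$ and $\|A_i\|\le\alpha$, that each $\psi_i$ is $T$-Lipschitz, and that $\mathbb E\exp(\psi_i(\langle v_i,x_i\rangle)^2/T^2)\le e$. Let $\Pi$ be a matrix with $d$ orthonormal rows. Then we can deterministically compute a Gaussian mixture that satisfies (2) for the law of $\Pi x_L$, in time

$$\operatorname{poly}(n,L,1/\varepsilon)\cdot\exp\big(O((\log\log(1/p))^2)\big).$$

Only the linear part is required to contract. The full layer may expand distances.

*Proof.* We may assume $n\ge L+d$. Take $\lambda=\ell=C\log(2nL/p)$ for a large constant $C$, and $\delta=\varepsilon/(n+1+2L)$. Implied constants depend on $\alpha$, $T$ and $d$.

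We will twice use the following bound. Suppose that the rows of $Z$, or its columns, can be listed so that the $j$th has norm $O(\beta^j)$ for a constant $\beta<1$. Then Hadamard's inequality gives

$$D(ZZ^T)\le\sum_j\log\big(1+O(\lambda^2\beta^{2j})\big)=O(\log^2\ell). \tag{7}$$

**The input.** Let $y=(\langle v_1,x_1\rangle,\dots,\langle v_{L-1},x_{L-1}\rangle,\Pi x_L)$. Let $y^\circ$ be the same vector for the network with its non-linear terms removed. Each coordinate of $y-y^\circ$ is a linear combination of earlier values $\psi_j(y_j)$, so $y$ is a fixed function of $y^\circ$.

We have $y^\circ=MBz+\zeta$, where $\zeta$ is Gaussian and $M$ has rows $v_i^TA_{i-1}\cdots A_1$, followed by the rows of $\Pi A_{L-1}\cdots A_1$. For $\theta=(\theta_1,\dots,\theta_L)$ with $\theta_L\in\mathbb R^d$,

$$\langle\theta,\zeta\rangle=\sum_{k=1}^L\langle u_k,\xi_k\rangle,\qquad\text{where } u_L=\Pi^T\theta_L,\quad u_k=\theta_kv_k+A_k^Tu_{k+1}.$$

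Since $|\theta_L|=|u_L|$ and $|\theta_k|\le|u_k|+|u_{k+1}|$, we get $|\theta|^2\le4\sum_k|u_k|^2$. That is, $\operatorname{Cov}(2\zeta)\succeq I$. So the law of $y$ is obtained from $\operatorname{Law}(2MBz)*\gamma$ by a Markov kernel that does not depend on the input.

Apply Lemma 3.5 to the map $z\mapsto2MBz$, which has bounded norm and satisfies (7). Write each resulting atom as $2Mm$, and let $\nu_1$ be the corresponding measure on the points $m$. If the network is started from $\nu_1*\gamma$, its law of $y$ is an $((n+1)\delta,(n+2)e^{-\ell})$-model of the true law of $y$. It remains to model this restarted network.

**The layers.** We maintain models $Q_i=\nu_i*\mathcal N(0,C_i)$ with $C_1=I$. As in the Kalman filter, put

$$\sigma_i^2=v_i^TC_iv_i,\qquad k_i=C_iv_i/\sigma_i,\qquad C_{i+1}=A_i(C_i-k_ik_i^T)A_i^T+I.$$

By induction, $I\preceq C_i\preceq(1-\alpha^2)^{-1}I$. If $x_i\sim\mathcal N(m,C_i)$, then $g=\langle v_i,x_i-m\rangle/\sigma_i$ is standard Gaussian. Given $g$, the vector $x_{i+1}$ is Gaussian with covariance $C_{i+1}$ and mean

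$$A_im+gA_ik_i+tw_i,\qquad t=\psi_i(\langle v_i,m\rangle+\sigma_ig). \tag{8}$$

Clip and round $g$ as in Lemma 3.5, on a grid fine enough that rounding moves both $t$ and the mean by at most $\delta/(2\sqrt\ell)$. Replace each atom $m$ by the resulting values of (8), with their probabilities. Discard those with $|t|>2T\sqrt\ell+1$. Then compress the descendants of each atom of $\nu_1$ as a separate group.

To see that Lemma 3.4 applies, let $Z$ have the columns

$$\alpha^{-(i-j)/2}A_i\cdots A_{j+1}A_jk_j\quad\text{and}\quad\alpha^{-(i-j)/2}A_i\cdots A_{j+1}w_j,\qquad1\le j\le i.$$

Compression only selects existing atoms, and all retained values of $g$ and $t$ are $O(\sqrt\ell)$. Iterating (8) therefore places each group in a translate of $\{Zu:|u|=O(\sqrt\ell)\}$. The columns have norm $O(\alpha^{(i-j)/2})$, so by (7) each group is compressed to $\delta^{-2}e^{O(\log^2\ell)}$ atoms. Since $C_{i+1}\succeq I$, guarantees for convolution with $\gamma$ carry over to convolution with $\mathcal N(0,C_{i+1})$. Each layer thus costs $(2\delta,3e^{-\ell})$.

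**The lost mass.** In the true network, $|\psi_i(y_i)|>2T\sqrt\ell$ with probability at most $e^{-\ell}$. Apply the first inequality of Definition 2.1 to the restarted network, and then to $Q_i$. Allowing also for clipping, layer $i$ discards mass $O(ne^{-\ell})$. The input step discards at most $e^{O(\log^2\ell)-\ell}$. For large $C$ this gives (2) for the image of $Q_L$ under $\Pi$. The time is $\operatorname{poly}(n,L,1/\varepsilon)\,e^{O(\log^2\ell)}$, which has the stated form. □

### 3.2 Optimality of the exponent

We use the randomized form of Gap-ETH [5, 14]. It concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It states that no algorithm running in time $2^{o(N)}$ distinguishes satisfiable formulas from those in which every assignment violates a certain constant fraction of the clauses.

The linear-size reductions of [16] then give constants $\Delta\ge1$ and $0<\kappa\le1$ with the following property. Given a graph with $k$ vertices and maximum degree at most $\Delta$, and a number $K$, no algorithm running in time $2^{o(k)}$ distinguishes a maximum cut of at least $K$ from a maximum cut of at most $K-\kappa k$.

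**Theorem 3.7.** Assume Gap-ETH and let $0<q\le\infty$. Consider ReLU networks of the form (1) with $L=3$ and scalar output, whose weight matrices have Schatten $q$-norm at most a suitable constant. Given such a network, a threshold $t$ and $p$, no randomized algorithm can compute a number $Q(E)$ satisfying (2) for $E=[t,\infty)$ and $\varepsilon=\frac12$ in time

$$\operatorname{poly}(n)\cdot\exp\big(o(\log^{q/(q+1)}(1/p))\big).$$

For $q=\infty$, the norm is the operator norm and the exponent is 1.

When $q\le2$, these networks have bounded $T$ and $F$ by Lemma 2.8. So the exponents in Corollary 3.2 are optimal.

*Proof.* Let the graph have $m\le\Delta k/2$ edges, and assume $0\le K\le m$. Let $M$ be its signed $m\times k$ incidence matrix. Then $\|M\|^2\le2\Delta$, and for $\sigma\in\{\pm1\}^k$ the norm $\|M\sigma\|_1$ is twice the size of the cut defined by $\sigma$. Put $s=\min\{\kappa/\Delta^2,k^{-1/q}\}$.

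Define a network by $x_1=\xi_1\in\mathbb R^k$, $x_2=(y,h)\in\mathbb R^m\times\mathbb R$, and

$$y=sMx_1+\xi_2',\qquad h=k^{-1/2}\|x_1\|_1+\xi_2'',\qquad x_3=k^{-1/2}\|y\|_1+h+\xi_3.$$

This has the form (1), because $|u|=2\operatorname{ReLU}(u)-u$. Each weight matrix has one singular value that is $O(1)$, and at most $k$ other non-zero singular values, each $O(s)$. So its Schatten $q$-norm is bounded.

The output is a maximum of centred Gaussians:

$$\sqrt k\,x_3=\max_{\sigma\in\{\pm1\}^k,\ \omega\in\{\pm1\}^m}\Big[\langle\sigma+sM^T\omega,\xi_1\rangle+\langle\omega,\xi_2'\rangle+\sqrt k(\xi_2''+\xi_3)\Big].$$

The variance of the term indexed by $(\sigma,\omega)$ is

$$3k+m+2s\langle\omega,M\sigma\rangle+s^2|M^T\omega|^2.$$

The last summand is at most $s^2\Delta^2k\le s\kappa k$. Let $v=3k+m+4sK$, so that $v=\Theta(k)$. If the maximum cut is at least $K$, some term has variance at least $v$. If it is at most $K-\kappa k$, every term has variance at most $v-3s\kappa k$.

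Take $\ell=Ck/s$ for a large constant $C$, and set $t=\sqrt{2\ell v/k}$ and $p=e^{-\ell}/(60\sqrt\ell)$. In the first case, the standard lower bound on the Gaussian tail gives

$$\Pr(x_3\ge t)\ge\frac{e^{-\ell}}{6\sqrt\ell}=10p.$$

In the second case, a union bound gives

$$\Pr(x_3\ge t)\le2^{k+m}\exp\Big(-\ell-\frac{3s\kappa k\ell}{v}\Big)\le p,$$

because $3s\kappa k\ell/v=\Omega(Ck)$ while $\ell/C$ is polynomial in $k$.

An estimate satisfying (2) exceeds $5p$ in the first case and is below $3p$ in the second, so it distinguishes them. Finally, $n=O(k)$ and $\log(1/p)=\Theta(k^{1+1/q})$. The stated running time would therefore be $2^{o(k)}$. □

## 4 Conclusion

For noisy networks with bounded Frobenius norms and bounded range, activation models can be learned layer by layer, without sampling, so that every event of probability at least $p$ has small relative error. The dependence of the cost on $p$ is $\exp(O(\log^{2/3}(1/p)))$, which is smaller than any power of $1/p$.

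It was suggested in [4] that tail events would require a model focused on the particular question being asked. In this setting one model serves all questions. Under Gap-ETH, neither advance knowledge of the question nor access to randomness can improve the worst-case exponent.

## 5 Discussion

The results have the following limitations.

1. Our networks add noise at every layer, whereas those of [4] are deterministic. This assumption cannot simply be removed. The hard networks of Theorem 3.7 with $q=\infty$ can read their noise from extra inputs, and can then be rescaled to have arbitrarily small weights. So under Gap-ETH, noiseless networks of bounded Frobenius norm require time $p^{-\Omega(1)}$.

2. The cost is exponential in $T^2F$. It is polynomial when $T^2F=O(\log n)$ and $1/p$ is polynomial in $n$, but a standard random initialization has $F$ of order $n$. Theorem 3.7 shows that bounded operator norm alone is not enough. For Schatten norms with $2<q<\infty$ we have proved only the lower bound, and it would be interesting to know whether it is attained.

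3. We have counted real arithmetic operations and have not tried to optimize the polynomial factors. The algorithm is not practical as it stands. Its latent variable also indexes regions of activation space, with no claim that they are interpretable. A natural next step is to look for factored latent representations that carry the same guarantee.

## References

[1] Steven Adams, Andrea Patanè, Morteza Lahijanian, and Luca Laurenti. Finite neural networks as mixtures of Gaussian processes: From provable error bounds to prior selection, 2024.

[2] Daniel Alspach and Harold Sorenson. Nonlinear Bayesian estimation using Gaussian sum approximations, 1972.

[3] Yutian Chen, Max Welling, and Alex Smola. Super-samples from kernel herding, 2010.

[4] Paul Christiano, David Matolcsi, and George Robinson. Analytically learning variational auto-encoders. Alignment Research Center.

[5] Irit Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, 2016.

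[6] Cynthia Dwork, Krishnaram Kenthapadi, Frank McSherry, Ilya Mironov, and Moni Naor. Our data, ourselves: Privacy via distributed noise generation, 2006.

[7] Ronen Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, 2020.

[8] Gary Huber and Sangtae Kim. Weighted-ensemble Brownian dynamics simulations for protein association reactions, 1996.

[9] Vishesh Jain, Frederic Koehler, and Andrej Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective, 2019.

[10] Simon Lacoste-Julien, Fredrik Lindsten, and Francis Bach. Sequential kernel herding: Frank-Wolfe optimization for particle filtering, 2015.

[11] Christian Litterer and Terry Lyons. High order recombination and an application to cubature on Wiener space, 2012.

[12] Zixuan Liu, Gustavo Didier, Fangzheng Wu, Brian Summa, and Zizhan Zheng. Weighted ensemble sampling for rare-event estimation in language models, 2026. arXiv:2610.19202.

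[13] Yun Ma, Yihong Wu, and Pengkun Yang. On the best approximation by finite Gaussian mixtures, 2024. arXiv:2404.08913.

[14] Pasin Manurangsi and Prasad Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs, 2017.

[15] Edward Nelson. The free Markoff field, 1973.

[16] Christos Papadimitriou and Mihalis Yannakakis. Optimization, approximation, and complexity classes, 1991.

[17] Nikita Y. Parulekar and Anqi Liu. Estimating rare events in language models with proper evaluation, 2026. arXiv:2607.18454.

[18] Prabhakar Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs, 1988.

[19] Gabriel Wu and Jacob Hilton. Estimating the probabilities of rare outputs in language models, 2025.

[20] Wilson Wu, Victor Lecomte, Michael Winer, George Robinson, Jacob Hilton, and Paul Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling, 2026. arXiv:2605.05179.
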